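# A Square-Root Law for Finding Maximally-valued Exemplars

Claude

*Autonomous unpublished manuscript*

We study the search for a low-cost sequence with a positive label. The cost is known, the label is given by a Naive Bayes classifier with unknown and unrestricted parameters, and one positive sequence is available. Consider binary sequences of length $n$ and any cost that changes by at most one per substitution. We show that $\tilde O(n)$ noiseless labels, requested in polylogarithmically many batches, find a positive sequence within $\tilde O(\sqrt n)$ of the optimal cost. If the cost is also additive, the same holds for every fixed alphabet, in polynomial time. The number of labels and the error are both optimal up to logarithmic factors: error $n/4$ already needs $\Omega(n)$ labels, and error $n^{1/2-\epsilon}$ needs $\exp(\Omega(n^{2\epsilon}))$. For $q$ letters and errors $\max(q,7)\le\Delta\le n/11$, we show that the number of labels is exponential in $nq/\Delta^2$, up to a polynomial factor and a factor $\log\Delta$ in the exponent. The algorithm for this last result is not computationally efficient.

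## 1. Introduction

In many search problems the value of a candidate is known in advance, but only an experiment can tell whether the candidate works. In peptide design, for example, the cost of a sequence can be read off, while its activity has to be assayed (Tallorin et al. 2018). Wang, Yang and Frazier call this the search for a maximally-valued exemplar. They model activity by Naive Bayes and prove that a greedy batch attains a fraction $1-1/e$ of the probability of improvement, or expected improvement, of the best batch. This compares one batch with another. It leaves open how many experiments are needed to come close to the best sequence.

The closest earlier result is due to Lowd and Meek (2005). For a linear classifier on Boolean features, with Hamming distance as the cost, they reach twice the optimal cost with polynomially many labels. Messana et al. (2024) give heuristics for hidden knapsack constraints, and show that a deterministic $(1-\epsilon)$-approximation needs $\Omega(n^{1/\epsilon})$ labels. Much stronger guarantees hold when queries may be arbitrary real vectors (Nelson et al. 2012, Hopkins et al. 2020). On sequences, learning the classifier exactly takes exponentially many labels, even with weights in $\{-1,0,1\}$ (Abboud et al. 1999; see also Abasi et al. 2014).

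In this paper we show that, given one positive sequence and noiseless labels, the answer has a threshold at additive error $\sqrt n$, up to logarithmic factors. Above the threshold, a near-linear number of labels in a few batches suffices (Theorem 1). Below it, the number grows exponentially in $n/\Delta^2$, where $\Delta$ is the error (Theorems 2 and 3). These statements concern costs that change by at most one per substitution. Theorem 1 also requires a binary alphabet, or a fixed alphabet and an additive cost. We assume no margin, no bound on the weights, no knowledge of their signs, and nothing about how rare the positives are. For Hamming cost, the factor 2 of Lowd and Meek becomes $1+o(1)$ whenever the optimum is at least $n^{1/2+\epsilon}$. To our knowledge, no sublinear additive error was previously known to be attainable with polynomially many labels.

## 2. Problem Formulation

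We first describe the application and then state the general problem.

### 2.1. Motivating application.

A laboratory has one active sequence and wants a cheaper one. The cost may be the number of residues that differ from an inert filler, the number of mutations from a reference, or a sum of prices of residues. Any sequence can be synthesized. Experiments run in batches, and both the number of experiments and the number of batches are limited.

### 2.2. General problem statement.

Let $E=\{0,\dots,q-1\}^n$ with $q\ge2$. Each $x\in E$ has an unknown label $y(x)\in\{0,1\}$ and a known cost $f(x)$. We are given a *seed* $x^0$ with $y(x^0)=1$. A batch reveals the labels of a set of sequences, chosen using the earlier batches. Let

$$\mathrm{OPT}=\min\{f(x):y(x)=1\}.$$

An algorithm has *error* $\Delta$ if it returns a positive sequence of cost at most $\mathrm{OPT}+\Delta$.

We call $f$ *Lipschitz* if changing one letter changes it by at most 1, and *additive* if $f(x)=\sum_jf_j(x_j)$. We write $\delta$ for a failure probability and put $\ell=\log(nq/\delta)$. The notation $\tilde O$ hides a fixed power of $\ell$.

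## 3. Statistical model

Let $\theta_{y,j}(k)>0$ be the probability of letter $k$ at position $j$ in class $y$. Under Naive Bayes, the log-odds of class 1 is the additive score

$$g(x)=w_0+\sum_{j=1}^n w_j(x_j),\qquad w_j(k)=\log\frac{\theta_{1,j}(k)}{\theta_{0,j}(k)}, \tag{1}$$

where $w_0$ is the prior log-odds. Every additive score arises in this way: take $\theta_{0,j}$ uniform, take $\theta_{1,j}\propto e^{w_j}$, and absorb the normalizers into $w_0$.

We assume that $y(x)=1$ exactly when $g(x)\ge0$, for an unknown additive score $g$. Corollary 1 treats random assay outcomes.

Our upper bounds hold for every $g$, and hence for every prior under which the seed is positive. In particular, take the seed's cost as the target value and let $f$ be Lipschitz. Error $\Delta$ with probability $1-1/n$ then gives an expected improvement within $\Delta+1$ of that of an experimenter who knows $g$.

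## 4. Optimization Algorithm

Sections 4.1 and 4.2 give an algorithm with a near-linear number of labels. Section 4.3 gives a second algorithm, which reaches smaller errors and allows arbitrary costs.

### 4.1. A near-linear number of labels

**Theorem 1.** *Let $f$ be Lipschitz. A randomized algorithm achieves the following with probability at least $1-\delta$.*

*(a) If $q=2$, it has error $\tilde O(\sqrt n)$ and uses $\tilde O(n)$ labels in $\tilde O(1)$ batches. Its running time is polynomial, apart from $\tilde O(1)$ minimizations of $f$ over the intersection of a subcube and a known halfspace.*

*(b) If $f$ is additive and $q$ is arbitrary, it has error $\tilde O(q\sqrt n)$, uses $\tilde O(q^2n)$ labels in $\tilde O(q)$ batches, and runs in polynomial time.*

We prove the theorem from Lemma 1, which finds the signs that matter, and Proposition 1, which handles the knapsack constraint that remains.

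Let $q=2$ and write $w_j=w_j(1)-w_j(0)$. By raising $w_0$ slightly and perturbing the weights, which changes no label, we may assume that $g$ never vanishes and that the $|w_j|$ are distinct and nonzero. We may also assume that $n$ is large. "With high probability" means with failure probability at most $(\delta/n)^{C}$ for a large constant $C$, and we use only $\tilde O(1)$ such events. A random subset *at rate* $\rho$ contains each element independently with probability $\rho$. We write $S+j$ for $S\cup\{j\}$.

**Lemma 1.** *With $\tilde O(n)$ labels in $\tilde O(1)$ batches we can find, with high probability, a set $I$ of positions, the better letter at each position of $I$, and two positive sequences $u,v$ that carry all these letters. The sequence $v$ minimizes $f$ among the sequences that carry them. Moreover, $\omega=\sum_{j\notin I}|w_j|$ satisfies*

$$\text{(i)}\ \ \omega\le4\sqrt n\,\min_{j\in I}|w_j|\qquad\text{or}\qquad\text{(ii)}\ \ \omega\le g(u)/(2n).$$

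Scale $g$ so that $g(u)=1$. We call $j\in I$ an *item* of *weight* $a_j=|w_j|$, and write $a(X)=\sum_{j\in X}a_j$. A set $X\subseteq I$ *fits* if $a(X)<1$. We test this by flipping the positions of $X$ in $u$.

A *region* is a family $\{X\subseteq A:\sum_{j\in X}\alpha_j\le t\}$ with known $A$, $\alpha$ and $t$. It is *sound* if all its members fit.

**Proposition 1.** *With $\tilde O(n)$ labels in $\tilde O(1)$ batches, and in polynomial time, we can list $\tilde O(1)$ regions such that the following holds with high probability. Every set that fits can be turned into a member of a sound listed region by deleting $\tilde O(\sqrt n)$ items.*

*Proof of Theorem 1.* (a) Let $X(x)$ be the set of positions in $I$ where $x$ has the worse letter. Then

$$|g(x)-1+a(X(x))|\le\omega. \tag{2}$$

For each nonempty listed region, let $\bar x$ minimize $f$ among the sequences with $X(x)$ in that region. Put $r=\lceil4\sqrt n\rceil$. We test $\bar x$, its $n$ neighbors, and one sequence obtained by correcting $r$ letters of $X(\bar x)$, if there are that many. We return the cheapest positive sequence seen, including $v$.

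Let $x^*$ be optimal. By (2), $a(X(x^*))<1+\omega$. In case (i), either $|X(x^*)|\le r$, so that $f(v)\le\mathrm{OPT}+r$ and we are done, or deleting any $r$ items makes $X(x^*)$ fit. In case (ii), either $X(x^*)$ fits, or its heaviest item weighs at least $1/n$ and deleting that item makes it fit. By Proposition 1, some sound region therefore has $f(\bar x)\le\mathrm{OPT}+\tilde O(\sqrt n)$.

For this region $X(\bar x)$ fits. In case (i), either $|X(\bar x)|\le r$ and $f(v)\le f(\bar x)+r$, or correcting $r$ letters gains at least $\omega$ and gives a positive sequence by (2). In case (ii), either $a(X(\bar x))\le1/2$ and $\bar x$ is positive, or correcting the heaviest item gains more than $1/(2n)\ge\omega$ and gives a positive neighbor.

(b) For additive $f$, we can compute $v$ directly. Each minimization over a region can be done within an additive 1, by solving the linear relaxation and rounding its one fractional coordinate in the feasible direction. So the binary algorithm runs in polynomial time.

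For general $q$ we use binary subproblems, in the manner of fusion moves (Lempitsky et al. 2010). Let $z$ be the current positive sequence, and draw independent uniform $\pi_j\in\mathbb Z_q$. For each $s\in\mathbb Z_q$, run the binary algorithm with seed $z$ on the sequences with $x_j\in\{z_j,\pi_j+s\}$. Replace $z$ by the best output.

Let $z^s$ agree with $x^*$ where $x^*_j=\pi_j+s$, and with $z$ elsewhere. It belongs to subproblem $s$. The average of $g(z^s)$ over $s$ is $(1-1/q)g(z)+g(x^*)/q\ge0$, so some $z^s$ is positive. By Hoeffding's inequality, with high probability every $s$ satisfies

$$f(z^s)-\mathrm{OPT}\le(1-1/q)(f(z)-\mathrm{OPT})+\tilde O(\sqrt n).$$

After $\lceil q\log n\rceil$ such stages the error is $\tilde O(q\sqrt n)$. □

*Proof of Lemma 1.* An *edge* with *pivot* $p$ is a pair of sequences that differ only at $p$ and have different labels. It reveals the better letter at $p$, and both its ends have $|g|<|w_p|$. Binary search between a positive and a negative sequence finds an edge whose pivot is a position where they differ.

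We store one edge for each position of $I$, and let $U$ be the set of remaining positions. Whenever an edge is found, its pivot joins $I$. To *scan* an edge is to flip each $j\in U$, separately, in both ends. Every $j$ with $|w_j|>|w_p|$ changes a label, which yields an edge with pivot $j$.

First test all neighbors of $x^0$. Afterwards every $j\in U$ has $|w_j|<T$, where $T=\max g$. At all times, $u$ denotes $x^0$ with the better letters on $I$, so $u$ is positive, and $v$ is as in the statement. One iteration consists of three steps.

1. Test $v$. If it is negative, find an edge between $u$ and $v$.
2. For each rate $2^{-i}$, $1\le i\le\lceil\log_2n\rceil$, draw $\Theta(\ell)$ random subsets $Z\subseteq U$. Flip each $Z$ in both ends of every stored edge. If some label changes, find an edge with pivot in $Z$.
3. Scan the edges found in steps 1 and 2. If there are none, stop.

An iteration uses $\tilde O(n)$ labels and $O(\log n)$ batches.

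Suppose that we stop. Then $v$ is positive. At rate $1/2$, flipping $Z$ changes the score by a constant plus $\frac12\sum_{j\in U}\pm w_j$, with independent fair signs. By the Paley–Zygmund inequality and symmetry, this change has magnitude at least $\frac14(\sum_{j\in U}w_j^2)^{1/2}\ge\omega/(4\sqrt n)$ with probability at least $3/32$. If (i) fails, such a change alters a label on the stored edge with the lightest pivot. So, with high probability, we stop only when (i) holds.

It remains to bound the number of iterations. Suppose that all of $U$, and the pivot of some stored edge, have $|w_j|<2\theta$. After the first iteration this holds with $2\theta=T$. Let $H=\{j\in U:|w_j|\ge\theta\}$.

Assume first that $|H|\ge16$. In the lighter half of $H$, at least half of the flips change the score of that edge in the same direction. Call this set $H'$. At a rate between $1/(2|H|)$ and $1/|H|$, the set $Z$ avoids the heavier half of $H$ with constant probability. Condition on $Z\setminus H'$, and let $\xi$ be its effect on the score.

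The events $|Z\cap H'|=0$ and $|Z\cap H'|\ge4$ each have constant probability. If $|\xi|\ge2\theta$, the first gives a total effect of magnitude at least $2\theta$. If $|\xi|<2\theta$, the second does. Hence, with high probability, we find an edge whose pivot is lighter than the whole heavier half of $H$, and its scan removes that half from $U$.

If $0<|H|<16$, any new edge removes an element of $H$, as its pivot or through its scan. If $H$ is empty, any new edge allows us to halve $\theta$.

Thus after $O(\log^2n)$ iterations all $j\in U$ have $|w_j|<T/(4n^2)$, and we terminate with the current $u$ and $v$. Then $\omega\le T/(4n)$ and $g(u),g(v)\ge T-\omega>T/2$, which gives (ii). □

### 4.2. Weighing with a hidden knapsack

We now prove Proposition 1. The idea is to find a large collection of light items and use it as a ruler for weighing all the others.

A *balance* is a pair $(Y,c)$ of one of two kinds.

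- The *direct* balance is $(I,1)$.
- A *reverse* balance consists of a set $Y$ that does not fit, with $c=a(Y)-1$.

In both cases one label tells whether a set $S\subseteq Y$ is *under*, meaning $a(S)<c$, or *over*, meaning $a(S)>c$. In the reverse case we test $Y\setminus S$. More generally, testing the symmetric difference $Y\oplus S$ in the reverse case tells whether $a(S\cap Y)-a(S\setminus Y)<c$. The number $c$ need not be known.

Consider a subset of $Y$ whose items are all lighter than $c$. List it in index order and repeatedly cut off the shortest prefix that is over. We call these prefixes *segments*, and each weighs less than $2c$. The set is a *ruler* if it yields at least four segments, which can be checked with $O(\log n)$ labels. If it is not a ruler, it weighs less than $7c$. The *grain* of a ruler is the weight of its heaviest item, and is at least $c/n$.

**Lemma 2.** *Given a balance, $\tilde O(n)$ labels in $\tilde O(1)$ batches produce, with high probability, $\tilde O(1)$ rulers and a set $B\subseteq Y$ with the following properties. All items of $B$ are lighter than $c$, and $a(B)<11c$. All but $\tilde O(\sqrt n)$ items of $Y\setminus B$ weigh at least $\lambda/2$, where $\lambda$ is the least grain of the rulers ($\lambda=c$ if there are none).*

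**Lemma 3.** *Given a balance, a ruler of grain $\lambda$, and a set $A\subseteq I$ of items lighter than $c$, we can compute numbers $\alpha_j\ge0$, $j\in A$, with $\tilde O(n)$ labels in $\tilde O(1)$ batches. Put $\kappa=C_0(\lambda/c)\sqrt n\log n$, where $C_0$ is a large absolute constant. If $\kappa\le1/4$, then*

$$\sum_{j\in X}|c\alpha_j-a_j|\le\kappa\,(c+a(X))\qquad\text{for all }X\subseteq A.$$

*Proof of Proposition 1.* Choose $m=\Theta(\ell)$ with a large constant. Put $\varepsilon=1/(12m)$, $M=44/\varepsilon$, and $\gamma=\varepsilon^2/(C_1\ell)$ with $C_1$ large. Choose an integer $R=\tilde O(\sqrt n)$ that is at least $16MC_0\sqrt n\log n$, and at least $m$ times the number of exceptional items in Lemma 2.

*Regions from a ruler.* Let $s(X)=1-a(X)$ be the slack of $X$. For the direct balance, $s(X)=c-a(X)$, and we put $X^\circ=X$. For a reverse balance with $Y\subseteq A$,

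$$s(X)=a(Y\setminus X)-a(X\setminus Y)-c,$$

and we put $X^\circ=X\oplus Y$. Let $\hat s(X)$ be the same expression with $c\alpha_j$ in place of $a_j$. Then $\hat s/c$ is a known function. For every ruler found below, we run Lemma 3 and list the regions $\{X\subseteq A:\hat s(X)/c\ge t\}$ for all powers of two $t\in[1/n,M]$.

We claim that these regions suffice for a fitting set $X\subseteq A$ whenever

$$\lambda\le\frac{2Mc}{R},\qquad a(W^\circ)\le Mc+|s(W)|\ \text{ for all }W\subseteq A,\qquad X\text{ has }R\text{ items of weight}\ge\frac\lambda2. \tag{3}$$

The first condition gives $\lambda<c$, so that a ruler exists, and it also gives $\kappa\le1/4$. By Lemma 3 and the second condition,

$$|\hat s(W)-s(W)|\le\mu+|s(W)|/4,\qquad\text{where }\mu=2M\kappa c.$$

The region with $ct\in(\mu,2\mu]$ is therefore sound, and contains every set of slack at least $4\mu$. Deleting the $R$ items from $X$ leaves slack at least $R\lambda/2\ge4\mu$. This proves the claim.

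Fix any $X$ that fits. The three steps below do not depend on $X$.

*Step 1: the direct balance.* Apply Lemma 2 to $(I,1)$, obtaining $B_1$, and list the regions from its rulers with $A=\{j:a_j<1\}$. If $|X\setminus B_1|\ge2R$, then $R$ items of $X$ weigh at least $\lambda/2$. Since $X$ fits, $\lambda<2/R$, and (3) holds. Otherwise delete $X\setminus B_1$ from $X$. From now on $X\subseteq B_1$, where $a(B_1)<11$.

*Step 2: removing heavy items.* Start with $A=B_1$. If $A$, or $A$ without one item, fits, list all subsets of that set as a region and finish. Otherwise all items are lighter than both 1 and $\eta=a(A)-1$. We then find at most four items whose total weight is at least the largest weight in $A$.

In a balance, let $P$ be under, and let $O$ be a disjoint set of items lighter than $c$, one of which takes $P$ over. Binary search along $P$ finds a prefix $S$ and the next item $p'$ such that $S+o$ is under for all $o\in O$, but $S+p'+o'$ is over for some $o'\in O$. Then

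$$a_{p'}+a_{o'}>c-a(S)>\max_{o\in O}a_o.$$

Let $P_0$ be the longest fitting prefix of $A$, and let $p$ be the next item. Apply this search to the direct balance with $(P,O)=(P_0,A\setminus P_0)$. Apply it also to the reverse balance $(A,\eta)$ with $O=P_0+p$ and $P=A\setminus O$. The two sets $O$ cover $A$, so we obtain the required items.

Delete these items from $A$ and $X$, and repeat. After $\lceil11/\gamma\rceil$ repetitions and a final check, either we have finished, or $A$ does not fit and all its items weigh at most $\gamma$ and less than $\eta$. Only $\tilde O(1)$ items have been deleted.

*Step 3: reverse balances.* We make several trials. Trial 0 uses the single set $Y=A$. For each multiple $\rho\in(0,1]$ of $\varepsilon/100$, a further trial uses $m$ random subsets $Y\subseteq A$ at rate $\rho$.

For each such $Y$ that does not fit, apply Lemma 2 to its reverse balance and list the regions from its rulers. For each trial, let $B$ be the union of the sets returned by Lemma 2, and list all subsets of $B$ as a region. In trial 0, if $|A\setminus B|\ge2R$, also choose a set $Z$ of $2R$ items in $A\setminus B$ and list all subsets of $A\setminus Z$.

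If $\eta\le\varepsilon$, consider trial 0. Otherwise consider a trial with $|\rho(1+\eta)-1-\varepsilon/2|\le\varepsilon/8$. Here $\rho\ge1/11$ and $\sum_{j\in A}a_j^2\le11\gamma$. With high probability the $m$ sets cover $A$, and by Hoeffding's inequality each has $c\in[\varepsilon/4,\varepsilon]$.

In either case $a(B)<11m\varepsilon<1$. So we are done if $|X\setminus B|<2R$. Otherwise let $\lambda$ be the least of the values from Lemma 2 in this trial, and use the balance that attains it. All but $R$ items of $A\setminus B$ weigh at least $\lambda/2$, so the last condition in (3) holds.

In a random trial, $\lambda<2/R$ because $X$ fits, and $a(W^\circ)<11\le Mc$. Hence (3) holds.

In trial 0, we are done if $A\setminus Z$ fits. If it does not, then $R\lambda/2\le a(Z)<\eta=c$. Also $a(W^\circ)=c+s(W)$. Hence (3) holds again.

Lemmas 2 and 3 are called $\tilde O(1)$ times in all, which gives the stated costs. □

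*Proof of Lemma 2.* Start with the set $A$ of items of $Y$ that are lighter than $c$. If at any time $A$ is not a ruler, stop with $B=A$. Otherwise perform the following iteration.

Choose $P$ uniformly among the first four segments of $A$. Choose $i$ uniformly in $\{1,\dots,\lceil\log_2n\rceil\}$, and draw $Z\subseteq A\setminus P$ at rate $2^{-i}$. If $Z$ is over, replace it by its first segment. Put $O=A\setminus(P\cup Z)$. If $O$ is not a ruler, stop with $B=A$.

For $S\subseteq P\cup Z$, one batch determines

$$O(S)=\{j\in O:a_j<c-a(S)\}.$$

We have $O(\emptyset)=O$ and $O(P)=\emptyset$. Binary search along $P$ therefore finds a prefix $S_0$ and the next item $p_0$ such that $O(S_0)$ is a ruler and $O(S_0+p_0)$ is not. Since $O(S_0+p_0)\ne O$,

$$c-a(S_0)\le2\max_{j\in A}a_j. \tag{4}$$

If $O(S_0\cup Z)$ is a ruler, put $(S,p)=(S_0,p_0)$. Otherwise binary search along $Z$ finds $S\supseteq S_0$ and $p\in Z$ such that $O(S)$ is a ruler and $O(S+p)$ is not. Put $\sigma=c-a(S)$ and $N=O(S+p)$. Record the ruler $O(S)$, whose grain is less than $\sigma$.

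Now test $S+e+e'$ for $\Theta(n\ell)$ uniformly random pairs of distinct items in $O\setminus N$. This is a randomized relative of the two-for-one exchange of Lowd and Meek (2005). There are two cases.

*No tested set is under.* If more than $\sqrt n+1$ items of $O\setminus N$ were lighter than $\sigma/2$, each test would succeed with probability at least $1/n$. So with high probability there are at most $\sqrt n+1$ such items. Stop with $B=N\cup P\cup Z$.

*Some $S+e+e'$ is under.* Put $\sigma'=\sigma-\min(a_e,a_{e'})$. Then $\sigma'>\sigma/2$, and $\sigma'\le a_p$ because $e,e'\notin N$. One batch determines $D=\{j\in O:a_j<\sigma'\}$, since $D$ consists of $e$, $e'$ and the items $j$ for which $S+e+j$ or $S+e'+j$ is under. If $D$ is not a ruler, stop with $B=D\cup P\cup Z$. Otherwise record $D$, replace $A$ by $(D\cup P\cup Z)\setminus\{p\}$, and continue.

At every stop, $a(B)<7c+2c+2c=11c$. Every discarded item weighs more than $c$, or at least half the grain of a recorded ruler. The only exceptions are one item $p$ per iteration and at most $\sqrt n+1$ items at the end.

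It remains to bound the number of iterations. An iteration that continues discards $p$ and every item of $O$ heavier than $p$. Suppose that all items of $A$ are lighter than $2\theta$, and that the set $H$ of those weighing at least $\theta$ is nonempty. With probability at least $1/4$, the set $H_1=H\setminus P$ has size at least $3|H|/4$.

If $|H_1|\ge8$, then with probability $\Omega(1/\log n)$ the sample $Z$, before truncation, avoids the heavier half of $H_1$ and contains four items of the lighter half. After truncation, $Z$ is over or weighs at least $4\theta$. By (4), $O(S_0\cup Z)$ is empty. So $p\in Z$, and the heavier half of $H_1$ is discarded unless we stop.

If $|H_1|<8$, then with probability at least $1/2$ the set $Z$ avoids a given $h\in H_1$. Unless we stop, either $h$ is discarded, or $p$ is heavier than $h$ and is itself a discarded element of $H$.

Thus $O(\log n)$ favorable iterations allow us to halve $\theta$. Once all items are lighter than $c/n$, the set $A$ is not a ruler. With high probability we therefore stop within $O(\ell\log^3n)$ iterations. Each uses $\tilde O(n)$ labels in $\tilde O(1)$ batches. □

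*Proof of Lemma 3.* We first weigh one set, then a block of items, and then all items. Weights are computed in units of $c$.

*One set.* The construction resembles the standard sequences of conjoint measurement (Luce and Tukey 1964). Let $D_1,\dots,D_4$ be segments of the ruler. The *complement* of $S\subseteq Y$ in a segment disjoint from $S$ is the longest prefix $P$ of that segment such that $S\cup P$ is under. If $S$ is over, we take $P=\emptyset$. Binary search finds $P$, and $a(P)=c-a(S)+O(\lambda)$ whenever $a(S)\le c+O(\lambda)$.

Let $S\subseteq D_1$ be under, with weight $s$. Let $P$ and $P'$ be its complements in $D_2$ and $D_3$.

- If $P\cup P'$ is under, its complement $S'$ in $D_1$ weighs $2s-c+O(\lambda)$.
- Otherwise $s\le c/2+O(\lambda)$. The complements of $P$ in $D_3$ and $D_4$ weigh $2s+O(\lambda)$ together. The complement $S'$ of their union in $D_1$ weighs $c-2s+O(\lambda)$.

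In both cases $S'\subseteq D_1$ is under, and $s=(c\pm a(S'))/2+O(\lambda)$ with a known sign. Repeating this $\lceil\log_2n\rceil$ times determines $s$ within $O(\lambda)+c/n=O(\lambda)$. The same works for a subset of any other segment.

Now let $S\subseteq I$ be any set with $a(S)<c$. We weigh $S\cap D_1$ directly, and $(S\cap Y)\setminus D_1$ through its complement in $D_1$. For $S\setminus Y$, we find the longest prefix $P$ of $D_1$ followed by $D_2$ that satisfies $a(P)-a(S\setminus Y)<c$. Then $a(P)=c+a(S\setminus Y)+O(\lambda)$. The parts of $P$ in $D_1$ and $D_2$ are under after dropping one item from each, so they can be weighed. In all, $O(\log^2n)$ labels determine $a(S)$ within $O(\lambda)$.

*One block.* Consider a block of at most $2^t$ items with total weight less than $c$. We use a Hadamard weighing design (Hotelling 1944). For each row of a Hadamard matrix of order $2^t$, weigh the items with sign $+$ and those with sign $-$, and subtract. The vector of measurement errors has Euclidean norm $O(\lambda2^{t/2})$, and inverting the matrix divides norms by $2^{t/2}$. So we estimate the weights in the block with Euclidean error $O(\lambda)$. Replacing negative estimates by zero can only reduce this error.

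*All items.* At level $t=0$ the blocks are the single items of $A$. At level $t$, estimate the weights in every block. Each item with estimate above $c2^{-t-2}$ *retires*, keeping that estimate as $c\alpha_j$. Since $\kappa\le1/4$, the rest of a block weighs at most $c/4+O(\lambda2^{t/2})<c/2$. Merge these remainders in pairs to form the blocks of level $t+1$. At level $\lceil\log_2n\rceil$ all remaining items retire.

Level $t$ has at most $2n/2^t$ blocks, so it needs $O(n)$ weighings, which run in parallel. Write $\alpha(X)=\sum_{j\in X}\alpha_j$. At a level $t$ before the last, at most $2^{t+2}\alpha(X)$ items of $X$ retire. By Cauchy–Schwarz, their total absolute error is at most

$$\sqrt{2^{t+2}\alpha(X)}\cdot\sqrt{2n/2^t}\cdot O(\lambda)=O\big(\lambda\sqrt{n\,\alpha(X)}\big).$$

The last level contributes $O(\lambda\sqrt n)$. For large $C_0$, the total error $\mathcal E$ on $X$ therefore satisfies

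$$\mathcal E\le\tfrac\kappa2\,(c+c\alpha(X))\le\tfrac\kappa2\,(c+a(X)+\mathcal E).$$

The lemma follows. □

We summarize the binary algorithm.

**Algorithm 1** *(Sieve and weigh)*

**Require:** seed $x^0$, cost $f$, failure probability $\delta$.

1. Find $I$, $u$ and $v$ by Lemma 1.
2. Apply Lemma 2 to the direct balance, remove the heavy items, and apply it to the reverse balances of each trial.
3. Estimate the weights with each ruler by Lemma 3, and list the regions.
4. Minimize $f$ over each region, and test each minimizer and its corrections.
5. Return the cheapest positive sequence seen.

### 4.3. Smaller errors and arbitrary costs

We return to general $q$ and put $d=n(q-1)$. The next result needs no assumption on $f$, and it tolerates wrong answers near the threshold. It bounds only the number of labels, not the batches or the running time.

Fix $\zeta\ge0$. We assume that a positive answer implies $g(x)\ge-\zeta$, that a negative answer implies $g(x)<\zeta$, and that $g(x^0)\ge-\zeta$. Exact labels are the case $\zeta=0$.

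**Theorem 2.** *Let $7\le\Delta\le n$, and suppose that some sequence has $g\ge3n\zeta$. A deterministic algorithm uses $\mathrm{poly}(d)\,\Delta^{O(d/\Delta^2)}$ labels and returns two sequences $z$ and $\bar x$ that differ in at most $\Delta$ positions and satisfy*

$$g(z)\ge-\zeta,\qquad f(\bar x)\le\min\{f(x):g(x)\ge3n\zeta\}.$$

*In particular, for exact labels and Lipschitz $f$, it has error $\Delta$.*

The algorithm is optimistic. Its first step is similar to the bounding problem of Messana et al. (2024).

**Algorithm 2** *(Optimism with a greedy walk)*

**Require:** seed $x^0$, cost $f$, parameters $\Delta$ and $\zeta$.

1. Choose the cheapest $\bar x$ such that $g'(\bar x)\ge3n\zeta$ for some additive score $g'$ consistent with all answers so far.
2. Set $z\leftarrow x^0$. While some substitution $z_j\leftarrow\bar x_j$ with $z_j\ne\bar x_j$ is answered positive, make it.
3. If $z$ and $\bar x$ differ in at most $\Delta$ positions, return them. Otherwise go to step 1.

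We prove the theorem using the following lemma. It is a determinant argument of the kind used for the eluder dimension (Russo and Van Roy 2013). We apply it to tensor powers, following Barvinok (2014).

**Lemma 4.** *Let $D\ge2$, and let $\phi_1,\dots,\phi_N\in\{0,1\}^D$ be nonzero. Suppose that for each $i>1$ there is a linear form $\psi_i$ with*

$$|\psi_i(\phi_i)|>\sqrt{7D}\,\max_{h<i}|\psi_i(\phi_h)|.$$

*Then $N=O(D\log D)$.*

*Proof of Theorem 2.* The true score is always consistent with the answers, so the output has the stated properties. An iteration uses at most $n^2$ labels. It remains to count the iterations.

At the end of step 2, call the substitution $e=(j,z_j,\bar x_j)$ *blocked at $z$* if $z_j\ne\bar x_j$. For a score $g'$ with weights $w'$, put

$$\beta_e=w'_j(z_j)-w'_j(\bar x_j)+3\zeta.$$

If $g'$ is consistent with the answers of this iteration, then $-\zeta\le g'(z)<\beta_e-2\zeta$. Hence

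$$\beta_e>0\qquad\text{and}\qquad|g'(z)|\le\beta_e. \tag{5}$$

There are at most $nq^2$ substitutions. So at most $nq^2$ iterations block one that was never blocked before.

Consider any other iteration that does not stop. Let $g'$ be the score chosen in its first step, and let $S$ be its set of blocked substitutions. Then $|S|>\Delta$. By (5), applied to earlier iterations, $\beta_e>0$ for all $e\in S$. Charge the iteration to the substitution $e^*\in S$ with the least $\beta_e$. We have

$$g'(z)=g'(\bar x)+\sum_{e\in S}(\beta_e-3\zeta)\ge\sum_{e\in S}\beta_e>\Delta\,\beta_{e^*}.$$

On the other hand, (5) gives $|g'(z')|\le\beta_{e^*}$ for the endpoint $z'$ of every earlier iteration charged to $e^*$.

Let $k=\lceil40d/\Delta^2\rceil$. Let $\phi(x)$ list the $D=\binom{d+k}{k}$ monomials of degree at most $k$ in the indicators of the nonzero letters of $x$. Then $g'(x)^k$ is a linear form in $\phi(x)$. Moreover,

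$$(7D)^{1/k}\le7e\,(1+d/k)\le7e\,(1+\Delta^2/40)\le\Delta^2,$$

where $e$ now denotes Euler's number. So $\Delta^k\ge\sqrt{7D}$, and the endpoints charged to any one substitution satisfy the hypothesis of Lemma 4. There are thus $O(nq^2D\log D)$ iterations, with $D\le\Delta^{2k}\le n^2\Delta^{80d/\Delta^2}$. □

*Proof of Lemma 4.* Put $t_i=(1+1/D)^i$ and $V_i=\sum_{h\le i}t_h\phi_h\phi_h^\top$. Let $\Pi_i$ be the product of the nonzero eigenvalues of $V_i$, with $\Pi_0=1$.

If $\phi_i$ is outside the range of $V_{i-1}$, then $\Pi_i/\Pi_{i-1}$ is $t_i$ times its squared distance to that range. There are at most $D$ such steps. The product of their squared distances is the Gram determinant of independent integer vectors, and so is at least 1.

At any other step, $\Pi_i/\Pi_{i-1}=1+t_i\phi_i^\top V_{i-1}^+\phi_i$, where $V^+$ is the pseudoinverse. Since $\sum_{h<i}t_h\le Dt_i$, Cauchy–Schwarz gives

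$$\psi_i(\phi_i)^2\le\big(\phi_i^\top V_{i-1}^+\phi_i\big)\,Dt_i\max_{h<i}\psi_i(\phi_h)^2.$$

The ratio therefore exceeds 8. Hence

$$8^{N-D}\le\Pi_N\le(\operatorname{tr}V_N)^D\le(2D^2)^De^N,$$

which gives the claim. □

The tolerance $\zeta$ covers the random outcomes of the Naive Bayes model.

**Corollary 1.** *Suppose that each assay of $x$ is independently positive with probability $1/(1+e^{-g(x)})$. Let $g(x^0)\ge0$, let $f$ be Lipschitz, and let $0<\tau<1$ and $7\le\Delta\le n$. Then $\mathrm{poly}(d,1/\tau,\log(1/\delta))\,\Delta^{O(d/\Delta^2)}$ assays find, with probability at least $1-\delta$, a sequence $z$ with*

$$g(z)\ge-\tau\qquad\text{and}\qquad f(z)\le\min\{f(x):g(x)\ge0\}+\Delta.$$

*Proof of Corollary 1.* Apply Theorem 2 to the score $g+\tau/2$ with $\zeta=\tau/(6n)$, and let $Q$ be its bound on the number of labels. Answer each query by comparing the frequency of positives in $O(\zeta^{-2}\log(Q/\delta))$ replicates with $1/(1+e^{\tau/2})$. By Hoeffding's inequality, all answers are valid with probability at least $1-\delta$. □

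## 5. Limits on Performance

### 5.1. Lower bounds

We show that Theorems 1 and 2 are nearly tight, even for a simple cost and a known prior. The first bound uses the hidden-set technique familiar from value-oracle lower bounds (Svitkina and Fleischer 2011).

**Theorem 3.** *Let $n\ge100$, let $f(x)$ be the number of nonzero letters of $x$, and let $x^0=(1,\dots,1)$. Consider any randomized adaptive algorithm that uses at most $Q$ labels. In each case below there is a prior on $g$, under which $x^0$ is always positive, such that error $\Delta$ with probability at least $1/2$ requires the stated bound.*

*(a) For integers $1\le\Delta\le n/11$, and an absolute constant $c_0>0$,*

$$Q+1\ge\tfrac18\exp\big(c_0\min\{nq/\Delta^2,\ n/\Delta\}\big).$$

*(b) For $\Delta\le n/4$, we have $Q\ge n/5-2$.*

For $q\le\Delta$, the minimum in (a) is $nq/\Delta^2$. This matches the exponent of Theorem 2 up to a factor $O(\log\Delta)$.

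*Proof of Theorem 3.* It suffices to consider deterministic algorithms.

(a) Draw $h$ uniformly from $E$. Let $m(x)$ be the number of positions where $x$ agrees with $h$, and let $s=\lfloor n/4\rfloor$. Define

$$g(x)=f(x)-s-\Delta-\tfrac12+\frac{12\Delta}{n}\Big(m(x)-\frac nq\Big).$$

This score is additive, and $g(x^0)\ge3n/4-7.5\Delta>0$.

By Chebyshev's inequality, $|f(h)-n(1-1/q)|\le n/10$ with probability at least $3/4$. In that event, keep $s$ nonzero letters of $h$ and set all other letters to zero. The resulting sequence has cost $s$ and satisfies $m=s+n-f(h)\ge n/q+n/8$. It is therefore positive, and $\mathrm{OPT}\le s$.

Let $y_0(x)=1$ exactly when $f(x)>s+\Delta$. For a fixed $x$, we can have $y(x)\ne y_0(x)$ only if $|m(x)-n/q|\ge n/(24\Delta)$. Since $m(x)$ is binomial with parameters $n$ and $1/q$, Bernstein's inequality bounds the probability of this event by

$$p=2\exp\big(-c_0\min\{nq/\Delta^2,\ n/\Delta\}\big).$$

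Run the algorithm on the answers $y_0$. Its queries and its output are at most $Q+1$ sequences that do not depend on $h$. If $y=y_0$ on all of them, the real run is the same, and its output is negative or costs more than $s+\Delta$. The probability of success is therefore at most $1/4+(Q+1)p$, which proves (a).

(b) Draw a uniform set $H$ of $k=\lfloor n/2\rfloor$ positions. Let $x$ be positive exactly when it is nonzero throughout $H$. This is an additive threshold rule with $\mathrm{OPT}=k$. A fixed sequence of cost at most $3n/4$ is positive with probability at most $(3/4)^k$, and the algorithm has at most $2^Q$ possible outputs. Hence $2^Q(3/4)^k\ge1/2$, which proves (b). □

### 5.2. The role of the assumptions

*The seed.* An additive rule can have a single, uniformly random positive sequence. Without a seed, finding it takes $\Omega(q^n)$ labels.

*Lipschitz costs.* Let $n$ be even, and let $f(x)$ be the index of the last nonzero letter. This is the length of a contiguous peptide, and it is not Lipschitz. For a uniformly random $h$, put

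$$g(x)=n\,\mathbb 1\{x_n\ne0\}+\#\{j\le n/2:x_j=h_j\}-n/2.$$

Then $\mathrm{OPT}\le n/2$, but every positive sequence of cost less than $n$ agrees with $h$ on the first half. Any improvement on the seed $(1,\dots,1)$ thus needs $\Omega(q^{n/2})$ labels. For this notion of length, which is the one in the original peptide application, no useful worst-case guarantee on the cost is possible. Theorem 2 still finds a positive sequence within $\Delta$ substitutions of a sequence of at most the optimal length.

## 6. Conclusion

We determined, up to logarithmic factors, how close polynomially many exact labels can bring a search to the best sequence, starting from one positive sequence and an unknown Naive Bayes classifier. For Lipschitz costs and a fixed alphabet, the attainable error is $\sqrt n$. For binary alphabets, or for additive costs, this error is reached with a near-linear number of labels in polylogarithmically many batches, and that number of labels is also nearly optimal.

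The results are asymptotic. The logarithmic factors in Algorithm 1 are too large for direct use at the length of a typical peptide. We do not know whether the near-linear bound extends to noisy assays, or to non-additive costs over larger alphabets. We also do not know whether the factor $\log\Delta$ in the exponent of Theorem 2 is necessary.

## References

Abasi, H., Abdi, A. Z., and Bshouty, N. H. (2014). Learning Boolean halfspaces with small weights from membership queries. arXiv:1405.1535.

Abboud, E., Agha, N., Bshouty, N. H., Radwan, N., and Saleh, F. (1999). Learning threshold functions with small weights using membership queries. *COLT*, pages 318–322.

Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014(16):4341–4356.

Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. (2020). Point location and active learning: Learning halfspaces almost optimally. arXiv:2004.11380.

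Hotelling, H. (1944). Some improvements in weighing and other experimental techniques. *Annals of Mathematical Statistics*, 15(3):297–306.

Lempitsky, V., Rother, C., Roth, S., and Blake, A. (2010). Fusion moves for Markov random field optimization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 32(8):1392–1405.

Lowd, D. and Meek, C. (2005). Adversarial learning. *KDD*, pages 641–647.

Luce, R. D. and Tukey, J. W. (1964). Simultaneous conjoint measurement: A new type of fundamental measurement. *Journal of Mathematical Psychology*, 1(1):1–27.

Messana, R., Chen, R., Lodi, A., and Ceselli, A. (2024). Solving 0-1 integer programs with unknown knapsack constraints using membership oracles. arXiv:2405.14090.

Nelson, B., Rubinstein, B. I. P., Huang, L., Joseph, A. D., Lee, S. J., Rao, S., and Tygar, J. D. (2012). Query strategies for evading convex-inducing classifiers. *Journal of Machine Learning Research*, 13:1293–1332.

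Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems*, 26.

Svitkina, Z. and Fleischer, L. (2011). Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737.

Tallorin, L., Wang, J., et al. (2018). Discovering de novo peptide substrates for enzymes using machine learning. *Nature Communications*, 9:5253.

Wang, J., Yang, P., and Frazier, P. I. Bayesian active learning for finding maximally-valued exemplars. Manuscript, Cornell University.
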